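# Nonlinear Pricing with a Misperceived Marginal Price: Beyond Quadratic Price Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist sells to consumers who respond to a weighted average of the marginal prices below their consumption. Murillo Taborda (2021) studied the best quadratic price scheme for uniform types and quadratic utility and costs, and left the unrestricted problem open. For weights that vary continuously with consumption and are not confined to a bounded range, we show that profits are bounded if and only if the average price is itself an average of perceived prices. We then determine the optimum among all price schemes for a class of scale-invariant weights that we call regular, assuming a log-concave type density and a concavity condition on utility and costs. The class contains every mixture of the marginal and the average price, and every Beta weighting with bounded profits. For regular weights in the uniform–quadratic model, when some types are excluded, the maximal profit is a closed expression in the geometric mean of an explicit function. The profit of the quadratic scheme is the same expression in the arithmetic mean. In that setting the quadratic scheme is optimal only for power-law weights, and it earns at least $(25+7\sqrt{10})/50\approx 94.27\%$ of the maximum. This constant is sharp.

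**Highlights**

- Under a continuous perception of unbounded reach, either no price scheme leaves any consumer with negative surplus, or profits are unbounded.
- For regular perceptions, log-concave type densities and suitably concave payoffs, a nonlocal inverse hazard rate rule determines the optimal scheme.
- With uniform types and some exclusion, this rule has a closed-form solution.
- If utility and costs are also quadratic, the largest loss from quadratic pricing under a regular perception is about 5.73%.

## 1. Introduction

Consumers who face a nonlinear tariff often react to the prices of earlier units as well as to the price of the last one. A seller who knows this faces a nonlocal problem, because the price of one unit changes the demand for later units.

Murillo Taborda (2021), henceforth MT, posed this problem for an arbitrary weighting of earlier prices. Because the objective contains a distributed delay, MT restricted the seller to quadratic schemes. The main result there, Proposition 3.2.1, gives a formula for the best quadratic scheme with uniform types and quadratic utility and costs. The formula depends on the perception only through its mean lag, called the bias.

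This paper removes the restriction to quadratic schemes and answers three questions.

- **When are profits bounded?** We give a necessary and sufficient condition on the perception alone, under the mild assumptions of subsection 3.1.
- **What is the optimal scheme?** For every scale-invariant perception with bounded profits, we reduce the problem to a choice of allocation. For regular perceptions, log-concave type densities and a concavity condition on payoffs, we prove that an optimal scheme exists, that its outcome is unique, and that one equation characterizes it. With uniform types and some exclusion we solve this equation.
- **How good is the quadratic scheme?** In MT's environment with some exclusion, we identify the scale-invariant perceptions for which it is optimal, and we find its exact worst-case loss over regular perceptions. We also show that MT's range of biases must be corrected: above $1/2$, quadratic schemes already earn unbounded profits.

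Outside the regular class we do not describe the optimal scheme.

ORGANIZATION OF THIS PAPER: Section 2 discusses earlier work. Subsection 3.1 sets up the model and subsection 3.2 treats boundedness. Subsection 3.3 characterizes the optimum, subsection 3.4 gives the closed form, and subsection 3.5 evaluates the quadratic scheme. The appendix contains the proofs.

## 2. Literature review

Nonlinear pricing with rational consumers is treated by Mussa and Rosen (1978), Maskin and Riley (1984) and Wilson (1993). Consumers who treat the average price as marginal appear in Sobel (1984) and in Liebman and Zeckhauser (2004). Ito (2014) documents this behavior for electricity and models the perceived price as a weighted average of marginal prices. Rees-Jones and Taubinsky (2020) give evidence for income taxes.

The closest work besides MT is Martimort and Stole (2020). They characterize the optimal unrestricted tariff under average-price bias and show that curvature rents replace information rents. That case and the rational case are both regular in our sense, and we claim nothing new for either. For a convex combination of the two prices, MT states the Euler equation without solving it. Farhi and Gabaix (2020) derive first-order formulas for income taxes under general misperceptions. More recently, Wong (2026) studies screening with two types who misspecify their utility. Augias (2026) extends ironing for objectives that are additive across types, which ours is not.

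Several tools are borrowed. Our boundedness condition is a garbling condition, and its proof is a separation argument in the manner of Blackwell (1953). In logarithmic coordinates, the variable $S$ below is a resolvent of the first kind (Gripenberg, Londen and Staffans, 1990). The closed form uses the Wiener–Hopf factorization as Boyarchenko and Levendorskiĭ (2007) do for optimal exit problems. The resulting geometric mean is analogous to the Szegő–Kolmogorov prediction formula.

## 3. Model

### 3.1 Model setup

Types lie in $\Theta=[\theta_0,\theta_1]$, with distribution $F$ and a continuous positive density $f$. Put $\Delta=\theta_1-\theta_0$. Type $\theta$ has payoff $\theta q+h(q)-P(q)$, and the cost of $q$ units is $C(q)$. The functions $h$ and $-C$ are concave, twice continuously differentiable on $[0,\infty)$, and zero at $0$. The marginal surplus $\theta_1+h'(q)-C'(q)$ is positive at $0$ and negative for large $q$. Throughout, $U$ is uniform on $[0,1]$.

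A *perception* is a family of probability measures $K_q$ on $[0,q]$. In MT's notation, $K_q$ is the law of $q-\epsilon$ when $\epsilon\sim F_q$. Write $Kv(q)=\int v\,dK_q$. The following assumption is always in force.

**Assumption 3.1.1.** The map $q\mapsto K_q$ is weakly continuous, and for every $z$ some $K_q$ gives positive mass to $(z,\infty)$.

A perception has *bias* $a\in[0,1)$ if $K_q$ has mean $(1-a)q$ for all $q$. This is MT's parameter $a_1$. A perception is *proportional* if $K_q$ is the law of $qT$ for a fixed random variable $T\in[0,1]$ with $\mathbb ET>0$. It then satisfies Assumption 3.1.1 and has bias $1-\mathbb ET$. Rational consumers have $T=1$, and average-price consumers have $T=U$.

A *price scheme* is a locally bounded Borel marginal price $p:[0,\infty)\to\mathbb R$, with bill $P(q)=\int_0^qp$. As in MT, prices are not restricted in sign. The perceived marginal price is $Kp$. A consumer raises consumption until this price reaches marginal utility, so type $\theta\in[\theta_0,\theta_1)$ buys
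$$q_P(\theta)=\inf\{q\ge0:\theta_P(q)\ge\theta\},\qquad \theta_P:=Kp-h'.$$
When $\theta_P$ is continuous and increasing, this is MT's steady state. A scheme is *admissible* if $q_P$ is finite and $P(q_P)-C(q_P)$ is integrable. We consider only admissible schemes and write
$$\pi(P)=\int[P(q_P)-C(q_P)]\,dF,\qquad \pi^*=\sup_P\pi(P).$$

In the *uniform–quadratic model*, $F$ is uniform, $h(q)=h_1q-h_2q^2/2$ and $C(q)=c_1q+c_2q^2/2$, with $h_2,c_2\ge0$ and $h_2+c_2>0$.

### 3.2 Exploitative opportunities and bounded profits

**Definition 3.2.1.** A perception is *protective* if, for every $q>0$, there is a probability measure $\nu_q$ on $[0,q]$ such that $\int K_s\,\nu_q(ds)$ is the uniform distribution on $[0,q]$.

In words, the average price at $q$ is an average of the prices perceived on the way to $q$.

**Proposition 3.2.1.**

1. If the perception is protective, every type obtains a nonnegative payoff under every scheme. Hence $\pi^*$ is at most the first-best welfare.
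2. Otherwise $\pi^*=\infty$. If the perception is also proportional, profits are unbounded even among schemes for which $F(\theta_P(\cdot))$ is nondecreasing.

*Proof:* Appendix A.3.2.1.

The last statement shows that, for proportional perceptions, unboundedness does not come from a choice among several steady states.

**Definition 3.2.2.** A *complement* of $T$ is an independent random variable $S\in[0,1]$ such that $ST$ is uniform on $[0,1]$. A proportional perception is *regular* if it has a complement whose law consists of a nondecreasing density on $(0,1)$ and an atom at $1$. Either part may vanish.

**Proposition 3.2.2.** Consider a proportional perception.

1. It is protective if and only if $T$ has a complement. In that case the law of $S$ is unique and $\Pr(T\le t)\le t$ for all $t\in[0,1]$. Thus $a\le1/2$, with equality only if $T$ is uniform.
2. If $\Pr(T>1-\varepsilon)=o(\varepsilon)$ as $\varepsilon\downarrow0$, then two-tier increasing tariffs with marginal prices of at least $C'(0)$ earn unbounded profits.
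3. Every mixture of the laws of $U^\rho$, $\rho\in[0,1]$, is regular. The Beta law with density proportional to $t^{b_1-1}(1-t)^{b_2-1}$ is regular if $b_1\ge1\ge b_2$, and is not protective otherwise.

*Proof:* Appendix A.3.2.2.

Every convex combination of the marginal and the average price is therefore regular. On the other hand, every non-uniform $T$ that is symmetric about $1/2$ gives unbounded profits. This covers several of MT's examples, such as the arcsine, symmetric triangular and U-quadratic laws.

### 3.3 Optimal pricing among all price schemes

Let $T$ have a complement $S$. Define
$$R(q)=q\,\mathbb Eh'(qS)-C(q),\qquad \Lambda(x',x)=x\Pr(xS<x')\quad(0\le x'\le x).$$
An *allocation* is a nondecreasing map $x:[\theta_0,\theta_1)\to[0,\infty)$. Its value is
$$J(x)=\int\Big[\theta x(\theta)+R(x(\theta))-\int_{\theta_0}^{\theta}\Lambda(x(y),x(\theta))\,dy\Big]dF(\theta)\in[-\infty,\infty).$$

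A *threshold function* is a continuous nondecreasing map $\vartheta:[0,\infty)\to\Theta$ that equals $\theta_1$ for large $q$ and is Lipschitz as a function of $\log q$. It names the type who stops at each quantity. Put
$$P_\vartheta(q)=q\,\mathbb E[\vartheta(qS)+h'(qS)].\tag{1}$$

**Proposition 3.3.1.** Let the perception be proportional and protective.

1. Every scheme satisfies $\pi(P)\le J(q_P)$.
2. For every threshold function $\vartheta$, there is a scheme with bill $P=P_\vartheta$ such that $\theta_P=\vartheta$ and $\pi(P)=J(q_P)$.
3. The functional $J$ attains its maximum, and $\pi^*=\max J$.

*Proof:* Appendix A.3.3.1.

The inner integral in $J$ generalizes the information rent. It equals $\int_{\theta_0}^\theta x(y)\,dy$ for rational consumers and vanishes for average-price consumers.

Now let the perception be regular. Put $\sigma=\Pr(S=1)$ and write the density of $S$ as $g_0+\eta((0,s])$, where $g_0\ge0$ and $\eta$ is a measure on $(0,1)$. Since $\mathbb ES^s\,\mathbb ET^s=1/(1+s)$,
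$$\frac1{\mathbb ET^s}=\sigma(1+s)+g_0+\int(1-t^{1+s})\,\eta(dt)\qquad(\operatorname{Re}s>-1).\tag{2}$$
Taking $s=0$ and $s\downarrow-1$ gives
$$\sigma+g_0+\int(1-t)\,\eta(dt)=1,\qquad g_0=1/\mathbb E[T^{-1}].\tag{3}$$

**Proposition 3.3.2.** Suppose that the perception is regular, $f$ is log-concave, and $R'$ is strictly decreasing and locally Lipschitz. Then exactly one threshold function with $\vartheta(0)<\theta_1$ satisfies
$$\vartheta(q)+R'(q)+\int t\,[\vartheta(q)-\vartheta(tq)]\,\eta(dt)=g_0\frac{1-F(\vartheta(q))}{f(\vartheta(q))}+\int\frac{F(\vartheta(q/t))-F(\vartheta(q))}{f(\vartheta(q))}\,\eta(dt)\tag{4}$$
at every $q>0$ with $\theta_0<\vartheta(q)<\theta_1$. Moreover:

1. The scheme $P_\vartheta$ is optimal among all schemes. Every optimal scheme gives almost every type the same quantity and bill as $P_\vartheta$.
2. The cutoff $\vartheta(0)$ is the smallest $\theta\in\Theta$ such that
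$$\theta+h'(0)-C'(0)\ge\frac1{\mathbb E[T^{-1}]}\,\frac{1-F(\theta)}{f(\theta)}.$$
Types up to the cutoff buy nothing. Above it, consumption is positive and strictly increasing.

*Proof:* Appendix A.3.3.2.

The hypothesis on $R'$ holds if $h$ is three times continuously differentiable, $(qh')''\le0$, and either $(qh')''<0$ everywhere or $C''>0$ everywhere. In particular, it holds in the uniform–quadratic model.

Exclusion is governed by the harmonic mean of $T$ rather than by the bias. If $T$ is uniform with some positive probability, then $\mathbb E[T^{-1}]=\infty$, and the monopolist serves the same types as a planner would.

### 3.4 Closed form with uniformly distributed types

For a regular perception put
$$r=1+g_0,\qquad \alpha=\theta_1+h'(0)-C'(0).$$
With uniform types the cutoff is $\max\{\theta_0,\theta_1-\alpha/r\}$. We assume $\alpha\le r\Delta$, which holds whenever a positive mass of types is excluded. It holds for all regular perceptions if $\theta_0+h'(0)\le C'(0)$.

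Let $X$ be the Lévy process that starts at $0$ and moves only by jumps. It jumps by $\log t$ at rate $t\,\eta(dt)$ and by $-\log t$ at rate $\eta(dt)$. By (3), its jumps are summable on bounded time intervals. For an independent exponential time $\zeta$ of rate $r$, put
$$M=\exp\sup_{s\le\zeta}X_s,\qquad I=\exp\inf_{s\le\zeta}X_s.$$

For a positive function $\psi$ on $\mathbb R$, define its arithmetic and geometric means by
$$\mathrm{AM}(\psi)=\int\psi\,\kappa\,d\omega,\qquad \mathrm{GM}(\psi)=\exp\int(\log\psi)\,\kappa\,d\omega,\qquad \kappa(\omega)=\frac{24}{\pi(1+4\omega^2)(9+4\omega^2)}.$$
Here $\kappa$ is a probability density. Finally, put
$$\Psi(\omega)=2\operatorname{Re}\frac1{\mathbb ET^{-1/2+i\omega}}.$$

**Proposition 3.4.1.** Under the hypotheses of Proposition 3.3.2, let $F$ be uniform and $\alpha\le r\Delta$. The optimal threshold function is
$$\vartheta(q)=\theta_1-\frac1r\,\mathbb E\big[\bar w(qM)_+\big],\qquad \bar w(q):=\theta_1+\mathbb ER'(qI).$$
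In the uniform–quadratic model put $\gamma=c_2+h_2/(1-a)$ and $Q=\alpha/(\gamma\,\mathbb EI)$. Then
$$\vartheta(q)=\theta_1-\frac\alpha r\,\mathbb E\Big(1-\frac{qM}Q\Big)_+,\qquad \pi^*=\frac{\alpha^3}{6\Delta\gamma\,\mathrm{GM}(\Psi)},\tag{5}$$
and $\mathrm{AM}(\Psi)=(2-3a)/(1-a)\ge r$.

*Proof:* Appendix A.3.4.1.

The profit in (5) is computed from the law of $T$ by one integration. For MT's leading example the scheme itself is elementary.

**Proposition 3.4.2.** In the uniform–quadratic model, let the perceived price be $\beta P(q)/q+(1-\beta)p(q)$ with $0<\beta<1$, and let $\alpha\le\Delta$. Define $\mu>0$ by $2\mu(1+\mu)=\beta/(1-\beta)$. The quantities sold fill $[0,Q)$, where
$$Q=\frac{\alpha(2+\mu)}{\gamma(1+\mu)(2-\beta)},$$
and on this range the optimal marginal price is
$$p(q)=C'(q)+\frac{\alpha}{2(1-\beta)}\cdot\frac{z^\mu-z}{1-\mu^2},\qquad z=q/Q.$$
At $\mu=1$ the last fraction means $-\frac12z\log z$.

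*Proof:* Appendix A.3.4.2.

The markup is zero on the first and last units and positive in between. No quadratic scheme has this shape.

### 3.5 Performance of the quadratic price scheme

Consider the uniform–quadratic model with bias $a<2/3$. Put $\rho=a/(1-a)$, $D_0=\alpha/(2-\rho)$ and $Q_0=\alpha/\gamma$. The scheme and the profit in MT's Proposition 3.2.1 can be written as
$$p_{\rm quad}(q)=C'(q)+D_0\Big[1-\rho+(2\rho-1)\frac q{Q_0}\Big],\qquad \pi_{\rm quad}=\frac{\alpha^3}{6\Delta\gamma}\cdot\frac{1-a}{2-3a}.$$
MT's calculation uses $1-F(y)=(\theta_1-y)/\Delta$ without checking that $y\ge\theta_0$. The profit formula therefore needs $D_0\le\Delta$, and the stated range $a<2/3$ is too large.

**Proposition 3.5.1.** Consider the uniform–quadratic model and perceptions with bias $a$.

1. If $a>1/2$, quadratic schemes earn unbounded profits.
2. Let $a\le1/2$ and $D_0\le\Delta$. Then $p_{\rm quad}$ earns $\pi_{\rm quad}$ under every such perception. It is optimal among all schemes when $T\sim U^\rho$, and it is not optimal for any other proportional perception.

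*Proof:* Appendix A.3.5.1.

Under the conditions of part 2, a seller who knows only the bias can guarantee $\pi_{\rm quad}$ and no more. For a seller who knows the perception, $\pi_{\rm quad}$ is formula (5) with GM replaced by AM. This observation gives the exact worst-case loss.

**Proposition 3.5.2.** In the uniform–quadratic model with a regular perception and $\alpha\le r\Delta$,
$$\frac{\pi_{\rm quad}}{\pi^*}=\frac{\mathrm{GM}(\Psi)}{\mathrm{AM}(\Psi)}\ \ge\ \frac{25+7\sqrt{10}}{50}=0.9427\ldots$$
Equality holds when $\Pr(T=t^n)=(1-t)t^n$ for $n\ge0$, with $t=2(\sqrt{10}-1)/9$.

The bound does not extend to all protective perceptions. If $T$ is uniform on $[1/2,1]$ and $\alpha\le\Delta$, the perception is protective and $\pi_{\rm quad}/\pi^*\le525/568<0.925$.

*Proof:* Appendix A.3.5.2.

## A. Appendix

### A.3.2.1 Proof of Proposition 3.2.1

*Part 1.* Let $0<z<q_P(\theta)$. Since $h'$ is nonincreasing,
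$$Kp(s)<\theta+h'(s)\le\theta+Kh'(s)\qquad(s\le z).$$
Integration against $\nu_z$ gives $P(z)/z\le\theta+h(z)/z$. Let $z\uparrow q_P(\theta)$.

*Part 2.* Suppose that no $\nu_{\bar q}$ exists. By weak continuity, the measures $\int K_s\,\nu(ds)$, with $\nu$ a probability on $[0,\bar q]$, form a weakly compact convex set. The separation theorem gives a continuous $v$ on $[0,\bar q]$ with
$$\max_{s\le\bar q}Kv(s)<\frac1{\bar q}\int_0^{\bar q}v.$$
By uniform approximation we may take $v$ to be Lipschitz. After subtracting a constant and rescaling,
$$Kv\le-1\ \text{ on }[0,\bar q],\qquad \int_0^{\bar q}v>0.$$

Choose $\hat q$ with $K_{\hat q}((\bar q,\infty))>0$. Extend $v$ beyond $\bar q$ by a positive constant so large that $Kv(\hat q)>0$. Under $p=\lambda v$ with $\lambda$ large, every type buys a quantity in $[\bar q,\hat q]$ and pays at least $\lambda\int_0^{\bar q}v$. Costs stay bounded, so $\pi^*=\infty$.

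Now let the perception be proportional. If $\Pr(T>1-\varepsilon)=0$ for some $\varepsilon>0$, use the two-tier tariffs of A.3.2.2, for which $\theta_P$ is nondecreasing.

Otherwise extend $v$ by the constant $v(\bar q)$ instead. Then $v$ and $Kv$ share a Lipschitz constant $L$. Choose $\delta>0$ with $4L\delta<1$ and $\int_0^zv>0$ for all $z\in[\bar q,\bar q+\delta]$. The function $\psi(q)=\mathbb E(qT-\bar q)_+$ is convex, zero up to $\bar q$, and positive afterwards. Choose $B>0$ so that $w=Kv+B\psi$ is positive at $\bar q+\delta$.

Let $q^\circ\in(\bar q,\bar q+\delta)$ be the first point at which $w=-1/2$. There $Kv<-3/4$, so $B\psi(q^\circ)>1/4$. By convexity, the slope of $B\psi$ beyond $q^\circ$ exceeds $1/(4\delta)>L$. Hence $w$ is increasing on $[q^\circ,\infty)$.

Take $p(q)=\lambda[v(q)+B(q-\bar q)_+]$ with $\lambda$ large. Then $\theta_P=\lambda w-h'$ is below $\theta_0$ up to $q^\circ$, increases afterwards, and exceeds $\theta_1$ at $\bar q+\delta$. So $F(\theta_P)$ is nondecreasing, consumption lies in $[\bar q,\bar q+\delta]$, and all bills tend uniformly to infinity with $\lambda$. ∎

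### A.3.2.2 Proof of Proposition 3.2.2

*Part 1.* Given $\nu_1$, let $S$ have law $\nu_1$. Given $S$, let $\nu_q$ be the law of $qS$. The moments $\mathbb ES^n=1/((n+1)\mathbb ET^n)$ determine the law of $S$. Since $T\ge ST$, we have $\Pr(T\le t)\le t$ and $\mathbb ET\ge1/2$. Equality of the means forces $T=ST$ almost surely.

*Part 2.* Choose $\bar q>0$ and $y\in(\theta_0,\theta_1)$ with $C'(0)-h'(\bar q)<y$. For $p=C'(0)+\lambda\mathbf 1_{(\bar q,\infty)}$, the function
$$\theta_P(q)=C'(0)-h'(q)+\lambda\Pr(T>\bar q/q)$$
is nondecreasing. Fix $\hat q$ with $\Pr(T>\bar q/\hat q)>0$. For large $\lambda$, nobody buys more than $\hat q$.

For fixed $k>0$, the hypothesis gives $\theta_P(\bar q+k/\lambda)\to C'(0)-h'(\bar q)$ as $\lambda\to\infty$. Eventually all types above $y$ buy at least $\bar q+k/\lambda$, so
$$\pi(P)\ge k(1-F(y))-[C(\hat q)-C'(0)\hat q].$$
Since $k$ is arbitrary, profits are unbounded.

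*Part 3.* A Stieltjes function has the form $\sigma+\int_{[0,\infty)}(z+y)^{-1}m(dy)$, with $\sigma\ge0$ and $\int(1+y)^{-1}m(dy)<\infty$. If $\varphi\not\equiv0$ is a Stieltjes function, so is $1/(z\varphi(z))$ (Schilling, Song and Vondraček, 2012, Chapter 7).

For a mixing law $\nu$ on $[0,1]$, the function
$$\varphi(z)=\mathbb ET^{z-1}=\int\frac{\nu(d\rho)}{1-\rho+\rho z}$$
is Stieltjes. Therefore, for some $\sigma$ and $m$,
$$\frac1{z\varphi(z)}=\sigma+\int_0^1s^{z-1}g(s)\,ds,\qquad g(s)=\int s^y\,m(dy).$$
The function $g$ is nondecreasing. Taking $z=1$ shows that $\sigma\delta_1+g(s)ds$ is a probability law. If $S$ has this law, then $\mathbb E(ST)^n=1/(n+1)$ for all $n$, so $S$ is a complement.

If $b_1\ge1\ge b_2$, the power series of $(1-t)^{b_2-1}$ has nonnegative coefficients. The Beta law is then a mixture of the laws of $U^{1/(b_1+n)}$, $n\ge0$. If $b_1<1$, the inequality $\Pr(T\le t)\le t$ fails near $0$. If $b_2>1$, it fails near $1$. ∎

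### A.3.3.1 Proof of Proposition 3.3.1

Since $ST$ is uniform, every scheme satisfies $P(z)=z\,\mathbb E\,Kp(zS)$. Since $S\ge ST$, we also have $\Pr(S<s)\le s$ and $R\le h-C$. Hence there are $A,\varepsilon_0>0$ such that
$$0\le\Lambda(x',x)\le x',\qquad \theta x+R(x)\le A-\varepsilon_0x\quad(\theta\in\Theta).\tag{6}$$
Thus $J$ is well defined, and $J(x)>-\infty$ implies that $x$ and $R(x)$ are integrable.

*Part 1.* Let $q=q_P(\theta)>0$ and $s<q$. The set $\{y\in[\theta_0,\theta]:q_P(y)>s\}$ is an interval ending at $\theta$, and each of its points exceeds $\theta_P(s)$. Therefore
$$\theta_P(s)\le\theta-\int_{\theta_0}^\theta\mathbf 1\{s<q_P(y)\}\,dy.\tag{7}$$
For $z<q$, apply (7) at $s=zS$ and use $zS\le qS$:
$$P(z)\le z\Big[\theta+\mathbb Eh'(zS)-\int_{\theta_0}^\theta\Pr(qS<q_P(y))\,dy\Big].$$
Let $z\uparrow q$. The profit from each type is then at most the integrand of $J(q_P)$. For $q=0$ both are zero.

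*Part 2.* Put $w=\vartheta+h'$. The function $qw(q)$ is locally Lipschitz on $[0,\infty)$. Let $\hat w$ be a locally bounded Borel version of its derivative, with $\hat w(0)=w(0)$. Set $p(q)=\mathbb E\hat w(qS)$. By Fubini's theorem,
$$P(q)=q\,\mathbb Ew(qS),\qquad Kp(q)=\mathbb E\hat w(qU)=w(q).$$
So $P=P_\vartheta$ and $\theta_P=\vartheta$. Now $s<q_P(y)$ is equivalent to $\vartheta(s)<y$. If $q=q_P(\theta)>0$, then $\theta_0\le\vartheta(s)\le\theta$ for all $s\le q$, so (7) is an equality for all such $s$. Taking $s=qS$ gives $\pi(P)=J(q_P)$.

*Part 3.* By (6), a maximizing sequence for $J$ is bounded in $L^1(F)$. By monotonicity it is locally bounded on $[\theta_0,\theta_1)$, so Helly's theorem gives a pointwise convergent subsequence. The function $\Lambda$ is lower semicontinuous. By (6) and Fatou's lemma, the limit maximizes $J$.

It remains to prove $\pi^*\ge J(x)$ when $J(x)>-\infty$. The function $qR'(0)-R(q)$ is nonnegative and nondecreasing, because $R(q)/q$ is nonincreasing. With (6), dominated convergence gives $J(\min\{x,n\})\to J(x)$. So assume that $x$ is bounded.

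Fix $\varepsilon>0$. Choose nonnegative, uniformly bounded, strictly increasing, continuous piecewise linear functions $x_n$ on $\Theta$ that converge almost everywhere to $e^{\varepsilon\theta}x(\theta)$. The inverse of $x_n$, extended by constants, is a threshold function. Hence $\pi^*\ge J(x_n)$ by part 2. For almost all $y<\theta$,
$$\limsup_n\Lambda(x_n(y),x_n(\theta))\le e^{\varepsilon\theta}\Lambda(x(y),x(\theta)).$$
If $x(y)=0$, this follows from (6). Otherwise it holds because eventually $x_n(y)/x_n(\theta)<x(y)/x(\theta)$. Apply Fatou's lemma and let $\varepsilon\downarrow0$. ∎

### A.3.3.2 Proof of Proposition 3.3.2

If $\vartheta$ takes values in $\Theta$ and is $L$-Lipschitz in $\log q$, then
$$|\vartheta(q)-\vartheta(tq)|\le2\max\{\Delta,L\}(1-t)\qquad(0<t<1).\tag{8}$$
By (3) and the bounds on $f$, the integrals in (4) are therefore bounded uniformly in $q$.

**Step 1: every solution is optimal.** Let $\vartheta$ be a solution with $y_0:=\vartheta(0)<\theta_1$, and let $x^*$ be the allocation induced by $P_\vartheta$. We have $x^*(y)\le z$ if and only if $y\le\vartheta(z)$. So $x^*$ vanishes up to $y_0$. Above $y_0$ it is positive and strictly increasing, and $\vartheta(x^*(y))=y$.

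Regularity gives
$$\Lambda(x',x)=g_0x'+\int(x'-tx)_+\,\eta(dt).$$
For any allocation $x$ with $J(x)>-\infty$ and any $y<\theta$, it follows that
$$\Lambda(x(y),x(\theta))\ge g_0x(y)+\int[x(y)-tx(\theta)]\,\mathbf 1\{x^*(y)>tx^*(\theta)\}\,\eta(dt),\tag{9}$$
with equality when $x=x^*$.

For a type $y>y_0$, put $q=x^*(y)$. Then:

- the set $\{\theta>y:tx^*(\theta)<q\}$ has $F$-measure $F(\vartheta(q/t))-F(y)$;
- the set $\{y'<y:x^*(y')>tq\}$ has length $y-\vartheta(tq)$.

For $y\le y_0$ both sets are empty. Insert (9) in $J$ and collect the coefficient of $x(y)$. Fubini's theorem applies by (8) and the integrability of $x$. We obtain
$$J(x)\le\int[m(y)x(y)+R(x(y))]\,dF(y),$$
with equality at $x^*$. Here $m(y)=y-g_0(1-F(y))/f(y)$ for $y\le y_0$. For $y>y_0$,
$$m(y)=y-g_0\frac{1-F(y)}{f(y)}+\int\Big[t\,(y-\vartheta(tq))-\frac{F(\vartheta(q/t))-F(y)}{f(y)}\Big]\eta(dt)=-R'(x^*(y)),$$
where the last equality is (4).

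The function $\varphi(y)=y+R'(0)-g_0(1-F(y))/f(y)$ is strictly increasing by log-concavity. If $y_0>\theta_0$, let $q\downarrow0$ in (4). The integrals tend to zero by dominated convergence, so $\varphi(y_0)=0$. Thus $m(y)\le-R'(0)$ for $y<y_0$.

Since $R$ is strictly concave, $x^*(y)$ is the unique maximizer of $m(y)x+R(x)$ over $x\ge0$ for almost every $y$. So $x^*$ is the unique maximizer of $J$ up to null sets. By Proposition 3.3.1, $P_\vartheta$ is optimal and
$$\pi^*=\int[R(x^*)-x^*R'(x^*)]\,dF.\tag{10}$$
Any optimal scheme induces $x^*$ and attains the typewise bound of A.3.3.1 almost everywhere, which determines the bills. Finally, $\vartheta(z)-\theta_0$ is the length of $\{y:x^*(y)\le z\}$, so there is at most one solution.

**Step 2: a comparison principle.** Let $\eta_n$ be the restriction of $\eta$ to $(0,1-1/n)$, which is a finite measure. For $y\in\Theta$, $q>0$ and nondecreasing $\vartheta:(0,\infty)\to\Theta$, put
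$$\Gamma_n(y,q;\vartheta)=y+R'(q)-g_0\frac{1-F(y)}{f(y)}+\int\Big[t\,(y-\vartheta(tq))_+-\frac{(F(\vartheta(q/t))-F(y))_+}{f(y)}\Big]\eta_n(dt).$$
Extend $f$ by zero. By log-concavity, the ratio
$$\frac{F(y+u)-F(y)}{f(y)}=\int_0^u\frac{f(y+s)}{f(y)}\,ds$$
is nonincreasing in $y\in\Theta$ for each $u\in[0,\infty]$. Suppose that $c\ge0$, that $y,y+c\in\Theta$, and that $\vartheta_2(kq_2)\le\vartheta_1(kq_1)+c$ for all $k>0$. Comparing term by term gives
$$\Gamma_n(y+c,q_2;\vartheta_2)-\Gamma_n(y,q_1;\vartheta_1)\ge c+R'(q_2)-R'(q_1).\tag{11}$$
In particular, $\Gamma_n$ is strictly increasing in $y$. It is also continuous in $y$. So there is a unique $y=:\mathcal T\vartheta(q)$ in $\Theta$ such that
$$\Gamma_n(y,q;\vartheta)\le0\ \text{ if }y>\theta_0,\qquad \Gamma_n(y,q;\vartheta)\ge0\ \text{ if }y<\theta_1.\tag{12}$$

We claim that, for $c\ge\max\{0,R'(q_1)-R'(q_2)\}$,
$$\vartheta_2(kq_2)\le\vartheta_1(kq_1)+c\ \ \text{for all }k>0\quad\Longrightarrow\quad\mathcal T\vartheta_2(q_2)\le\mathcal T\vartheta_1(q_1)+c.\tag{13}$$
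Suppose instead that $\mathcal T\vartheta_2(q_2)-\mathcal T\vartheta_1(q_1)=c'>c$. Apply (11) with $c'$ and $y=\mathcal T\vartheta_1(q_1)$. Its right side is positive, while its left side is nonpositive by (12). This proves (13).

**Step 3: a lower barrier.** Put $b=KC'-h'$. This function is continuously differentiable and nondecreasing. Since $T>0$ almost surely, $b$ and $C'-h'$ have the same limit at infinity. So $b(\bar Q)\ge\theta_1$ for some $\bar Q>0$. Also,
$$-R(q)=q\,\mathbb Eb(qS)=\sigma qb(q)+g_0\int_0^qb+\int\Big(\int_{tq}^qb\Big)\eta(dt).$$
Differentiating and using (3) gives
$$b(q)+R'(q)+\int t\,[b(q)-b(tq)]\,\eta(dt)=-\sigma qb'(q)\le0.$$
Suppose that $\vartheta\ge\min\{\theta_1,b\}$ and that $y\in\Theta$ satisfies $y<\min\{\theta_1,b(q)\}$. Then $(y-\vartheta(tq))_+\le b(q)-b(tq)$, so $\Gamma_n(y,q;\vartheta)<0$. By (12), $\mathcal T\vartheta\ge\min\{\theta_1,b\}$.

**Step 4: existence.** Let $L$ be $\bar Q$ times a Lipschitz constant of $R'$ on $[0,\bar Q]$. Let $\mathcal V$ be the set of nondecreasing $\vartheta:(0,\infty)\to\Theta$ that are $L$-Lipschitz in $\log q$ and satisfy $\vartheta\ge\min\{\theta_1,b\}$. This set does not depend on $n$.

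Take $\vartheta\in\mathcal V$. By (13) with $c=0$ and $q_2<q_1$, the function $\mathcal T\vartheta$ is nondecreasing. By (13) with $q_1<q_2\le\bar Q$ and $c=L\log(q_2/q_1)$, it is $L$-Lipschitz in $\log q$ up to $\bar Q$. By Step 3 it lies above the barrier, and so equals $\theta_1$ from $\bar Q$ on. Thus $\mathcal T$ maps $\mathcal V$ into itself. By (13) with $c=0$ and $q_1=q_2$, it also preserves order.

The iterates of $\mathcal T$ from the constant $\theta_1$ therefore decrease to some $\vartheta_n\in\mathcal V$. By dominated convergence, (12) holds with $\vartheta=\vartheta_n$ and $y=\vartheta_n(q)$. By the Arzelà–Ascoli theorem, a subsequence of $(\vartheta_n)$ converges pointwise to some $\vartheta\in\mathcal V$. By (8) and dominated convergence, (12) holds at $y=\vartheta(q)$ with $\eta$ in place of $\eta_n$. Extend $\vartheta$ continuously to $0$. It is then a threshold function satisfying (4).

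If $\vartheta(0)=\theta_1$, then (12) gives $\theta_1+R'(q)\le0$ for all $q>0$. This is impossible, because $R'(0)=h'(0)-C'(0)>-\theta_1$. So $\vartheta(0)<\theta_1$. Letting $q\downarrow0$ in (12) gives $\varphi(\vartheta(0))\ge0$, with equality if $\vartheta(0)>\theta_0$. With (3), this is the stated cutoff. ∎

### A.3.4.1 Proof of Proposition 3.4.1

We use the Wiener–Hopf factorization in the following form (Bertoin, 1996, Chapter VI; Sato, 1999, Section 45). The variables $M$ and $e^{X_\zeta}/M$ are independent, and the second has the law of $I$. With $N(dx)=\int_0^\infty s^{-1}e^{-rs}\Pr(X_s\in dx)\,ds$ and $k\ge0$,
$$\log\mathbb EM^{-k}=\int_{x>0}(e^{-kx}-1)\,N(dx),\qquad \log\mathbb EI^k=\int_{x<0}(e^{kx}-1)\,N(dx).\tag{14}$$
The restriction of $N$ to $x\ne0$ is the Lévy measure of the infinitely divisible variable $X_\zeta$.

**The threshold function.** Put $w=\theta_1+R'$. It is strictly decreasing, equals $\alpha$ at $0$, and is eventually negative by (6). Since $0<I\le1$, the function $\bar w$ has the same properties and is locally Lipschitz. Let $Q$ be its zero and put $D(q)=r^{-1}\mathbb E[\bar w(qM)_+]$.

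The function $D$ is continuous, nonincreasing, Lipschitz in $\log q$, and zero on $[Q,\infty)$. Also $0<D(0)=\alpha/r\le\Delta$. So $\theta_1-D$ is a threshold function. For uniform types, equation (4) reads
$$rD-\mathcal LD=w,\qquad \mathcal LD(q):=\int\big\{t[D(tq)-D(q)]+D(q/t)-D(q)\big\}\,\eta(dt).$$
It suffices to verify this for $0<q<Q$.

Put $Y_s=qe^{X_s}$ and $\tau=\inf\{s:Y_s>Q\}$. By right continuity, $\tau>0$. The factorization gives
$$D(q)=\frac1r\,\mathbb E[w(Y_\zeta);\,qM\le Q]=\mathbb E\int_0^\tau e^{-rs}w(Y_s)\,ds.$$
Let $\tau'=\min\{\tau,\varepsilon\}$. By the Markov property,
$$D(q)-\mathbb E[e^{-r\tau'}D(Y_{\tau'})]=\mathbb E\int_0^{\tau'}e^{-rs}w(Y_s)\,ds.$$
The process $D(Y_s)$ is a bounded Lipschitz function of $X_s$, so it too moves only by summable jumps. By the compensation formula, the left side equals $\mathbb E\int_0^{\tau'}e^{-rs}(rD-\mathcal LD)(Y_s)\,ds$. The function $\mathcal LD$ is bounded and continuous by (8). Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ proves the equation.

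**The profit.** In the uniform–quadratic model, $\mathbb ES=1/(2(1-a))$, so $w(q)=\alpha-\gamma q$. This gives the first formula in (5). The mass of types who buy more than $q$ is $D(q)/\Delta$. By (10),
$$\pi^*=\frac\gamma2\int(x^*)^2\,dF=\frac\gamma\Delta\int_0^\infty qD(q)\,dq=\frac{\alpha^3}{6\Delta\gamma}\cdot\frac{\mathbb EM^{-2}}{r\,(\mathbb EI)^2}.\tag{15}$$

Equations (2) and (3) give
$$\Psi(\omega)=r+\int|1-t^{1/2+i\omega}|^2\,\eta(dt).\tag{16}$$
The jump rates of $X$ then give $\mathbb Ee^{(-1/2+i\omega)X_s}=e^{-s(\Psi(\omega)-r)}$. This is even in $\omega$, so the finite measure $e^{-x/2}\Pr(X_s\in dx)$ is symmetric. Hence $N(-dx)=e^{-x}N(dx)$ for $x>0$, and
$$1-e^{-s(\Psi(\omega)-r)}=\int_{x>0}|1-e^{-x(1/2+i\omega)}|^2\Pr(X_s\in dx).$$
Multiply by $s^{-1}e^{-rs}$ and integrate over $s>0$. Frullani's integral gives
$$\log\frac{\Psi(\omega)}r=\int_{x>0}|1-e^{-x(1/2+i\omega)}|^2\,N(dx).\tag{17}$$

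By partial fractions, for $x\ge0$ and $0<t\le1$,
$$\int\cos(\omega x)\,\kappa\,d\omega=\tfrac32e^{-x/2}-\tfrac12e^{-3x/2},\qquad\text{so}\qquad\int|1-t^{1/2+i\omega}|^2\,\kappa\,d\omega=(1-t)^2.\tag{18}$$
Integrate (17) against $\kappa$. Then use (14) and the relation $N(-dx)=e^{-x}N(dx)$:
$$\log\frac{\mathrm{GM}(\Psi)}r=\int_{x>0}(1-e^{-x})^2\,N(dx)=2\log\mathbb EI-\log\mathbb EM^{-2}.$$
With (15), this proves (5). Finally, (16) and (18), together with (3) and with (2) at $s=1$, give
$$\mathrm{AM}(\Psi)=r+\int(1-t)^2\,\eta(dt)=3-\frac1{\mathbb ET}=\frac{2-3a}{1-a}.\qquad∎$$

### A.3.4.2 Proof of Proposition 3.4.2

Put $\ell=\beta/(1-\beta)=2\mu(1+\mu)$. Then
$$\mathbb ET^s=\frac{1+\ell+s}{(1+\ell)(1+s)}.$$
So $S$ has density $(1+\ell)s^\ell$, which gives $r=1$ and $\eta(dt)=\ell(1+\ell)t^{\ell-1}dt$. For imaginary $s$,
$$\mathbb Ee^{sX_\zeta}=\Big[1-\frac{(1+\ell)s}{\ell-s}+\frac{\ell s}{1+\ell+s}\Big]^{-1}=\frac{\mu(\ell-s)}{\ell(\mu-s)}\cdot\frac{(1+\mu)(1+\ell+s)}{(1+\ell)(1+\mu+s)}.$$
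By Frullani's integral and uniqueness of the Lévy measure, $N(dx)=(e^{-\mu x}-e^{-\ell x})\,dx/x$ for $x>0$. Hence (14) gives
$$\Pr(M>m)=\Big(1-\frac\mu\ell\Big)m^{-\mu}\quad(m\ge1),\qquad \mathbb EI=\frac{(1+\mu)(2+\ell)}{(1+\ell)(2+\mu)}.$$
The second formula yields $Q$.

For $\mu\ne1$, put $\chi=(1+2\mu)/(2(1-\mu^2))$. By (5), on $[0,Q]$,
$$\vartheta(q)+h'(q)=c_1-h_2q+\alpha[(1-\chi)z+\chi z^\mu].$$
By (1), the true marginal price is obtained by dividing each term $q^s$ by $\mathbb ET^s$. Since $\mathbb ET^\mu=(1+2\mu)/(1+\ell)$, the coefficient of $z^\mu$ in $p-C'$ is $\alpha(1+\ell)/(2(1-\mu^2))$. The coefficient of $z$ is
$$\frac{2\alpha(1+\ell)(1-\chi)}{2+\ell}-\gamma Q=-\frac{\alpha(1+\ell)}{2(1-\mu^2)}.$$
This proves the formula, because $1+\ell=1/(1-\beta)$. The case $\mu=1$ follows because (5) and (1) are continuous in $\mu$. ∎

### A.3.5.1 Proof of Proposition 3.5.1

*Part 1.* Take $p(q)=\lambda(q-1+a)$, so that $Kp(q)=\lambda(1-a)(q-1)$. As $\lambda\to\infty$, every type buys $1+O(1/\lambda)$ and pays $\lambda(a-\frac12)+O(1)$, uniformly in the type.

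*Part 2.* Under $p_{\rm quad}$ and any perception with bias $a$,
$$\theta_P(q)=\theta_1-D_0(1-q/Q_0)\ge\theta_0.$$
The profit is therefore $\Delta^{-1}\int_0^{Q_0}(p_{\rm quad}-C')(\theta_1-\theta_P)\,dq=\pi_{\rm quad}$.

For $T=U^\rho$ we have $1/\mathbb ET^s=1+\rho s$, so $\Psi\equiv r=2-\rho$. The condition $\alpha\le r\Delta$ is then $D_0\le\Delta$, and (5) gives $\pi^*=\pi_{\rm quad}$.

Conversely, suppose that $p_{\rm quad}$ is optimal for some $T$. Consider $p=p_{\rm quad}+\varepsilon q^n$ for an integer $n\ge1$. For small $|\varepsilon|$, the function $\theta_P$ starts at $\theta_1-D_0$, is strictly increasing on $[0,2Q_0]$, and reaches $\theta_1$ at some $Q_\varepsilon$ near $Q_0$. The profit is
$$\frac1\Delta\int_0^{Q_\varepsilon}(p_{\rm quad}-C'+\varepsilon q^n)\big[D_0(1-q/Q_0)-\varepsilon q^n\,\mathbb ET^n\big]\,dq.$$
The integrand vanishes at $Q_\varepsilon$. Setting the derivative at $\varepsilon=0$ to zero gives
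$$\frac1{(n+1)(n+2)}=\mathbb ET^n\Big[\frac{1-\rho}{n+1}+\frac{2\rho-1}{n+2}\Big].$$
Thus $\mathbb ET^n=1/(1+\rho n)$ for all $n$. These moments determine the law, so $T\sim U^\rho$. ∎

### A.3.5.2 Proof of Proposition 3.5.2

By Proposition 3.4.1, $D_0=\alpha/\mathrm{AM}(\Psi)\le\alpha/r\le\Delta$. So the quadratic scheme earns $\pi_{\rm quad}$, and $\pi_{\rm quad}/\pi^*=\mathrm{GM}(\Psi)/\mathrm{AM}(\Psi)$.

**Reduction to one parameter.** Put $\Psi_0=2$, $\Psi_1=1$, and
$$\Psi_t(\omega)=1+\frac{|1-t^{1/2+i\omega}|^2}{1-t}\qquad(0<t<1).$$
By (3) and (16), $\Psi=\int\Psi_t\,\nu(dt)$ for the probability measure $\nu=g_0\delta_0+(1-t)\eta(dt)+\sigma\delta_1$. Jensen's inequality gives $\mathrm{GM}(\Psi_t)/\mathrm{GM}(\Psi)\le\mathrm{AM}(\Psi_t/\Psi)$. Integrating against $\nu$,
$$\mathrm{GM}(\Psi)\ge\int\mathrm{GM}(\Psi_t)\,\nu(dt).$$
Since AM is linear, it suffices to prove the bound for each $\Psi_t$. It is trivial for $t\in\{0,1\}$.

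**The one-parameter problem.** For $0<t<1$, put $v=\sqrt{1-t}$ and $c=(1-v)/\sqrt t\in(0,1)$. Then
$$\Psi_t(\omega)=\frac{1+v}{v^2}\,|1-c\,t^{i\omega}|^2,\qquad \mathrm{AM}(\Psi_t)=1+v^2.$$
Expand $\log|1-c\,t^{i\omega}|^2=-2\sum_{n\ge1}c^n\cos(n\omega\log t)/n$ and apply (18):
$$\mathrm{GM}(\Psi_t)=\frac{1+v}{v^2}\cdot\frac{(1-ct^{1/2})^3}{1-ct^{3/2}}=\frac{1+v}{1+v-v^2}.$$
Therefore
$$\frac{\mathrm{AM}(\Psi_t)}{\mathrm{GM}(\Psi_t)}=1+\frac{v^3(1-v)}{1+v}.$$
The maximum on $(0,1)$ occurs where $3(1-v^2)=2v$, that is, at $v=(\sqrt{10}-1)/3$ and $t=2(\sqrt{10}-1)/9$. It equals $(250-70\sqrt{10})/27$, whose reciprocal is $(25+7\sqrt{10})/50$.

If $\Pr(T=t^n)=(1-t)t^n$, then $\mathbb ET^s=(1-t)/(1-t^{1+s})$. The uniform law on $[t,1]$ is a complement. So this perception is regular and has $\Psi=\Psi_t$, and the bound is attained.

**The non-regular example.** Let $T$ be uniform on $[1/2,1]$. It has the complement $\Pr(S=2^{-n})=2^{-n-1}$, $n\ge0$. Here $a=1/4$ and $\pi_{\rm quad}=\alpha^3/(10\Delta\gamma)$.

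Put $u=1-3(\theta_1-\theta)/(2\alpha)$ and $x(\theta)=(\alpha/\gamma)\xi(u)$, where
$$\xi(u)=\begin{cases}0,&u\le0,\\ \frac45\,2^{-n},&\frac35\,2^{-n}<u\le\frac65\,2^{-n},\quad n\ge0.\end{cases}$$
Ratios of positive quantities are powers of $2$, so $\Lambda(x(y),x(\theta))=x(y)/2$. Also,
$$\int_0^1(\xi-u)^2\,du=\frac2{375}+\frac3{875}=\frac{23}{2625}.$$
By Proposition 3.3.1,
$$\pi^*\ge J(x)=\frac{2\alpha^3}{3\Delta\gamma}\int_0^1\Big(u\xi-\frac{\xi^2}2\Big)du=\frac{\alpha^3}{3\Delta\gamma}\Big(\frac13-\frac{23}{2625}\Big)=\frac{568}{525}\,\pi_{\rm quad}.\qquad∎$$

## References

Augias, V. (2026). Ironing without concavity. arXiv:2612.15823.

Bertoin, J. (1996). *Lévy Processes*. Cambridge University Press.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 265–272.

Boyarchenko, S., Levendorskiĭ, S. (2007). *Irreversible Decisions under Uncertainty*. Springer.

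Farhi, E., Gabaix, X. (2020). Optimal taxation with behavioral agents. *American Economic Review* 110, 298–336.

Gripenberg, G., Londen, S.-O., Staffans, O. (1990). *Volterra Integral and Functional Equations*. Cambridge University Press.

Ito, K. (2014). Do consumers respond to marginal or average price? Evidence from nonlinear electricity pricing. *American Economic Review* 104, 537–563.

Liebman, J., Zeckhauser, R. (2004). Schmeduling. Working paper, Harvard University.

Martimort, D., Stole, L. (2020). Nonlinear pricing with average-price bias. *American Economic Review: Insights* 2, 375–396.

Maskin, E., Riley, J. (1984). Monopoly with incomplete information. *RAND Journal of Economics* 15, 171–196.

Murillo Taborda, D. A. (2021). Nonlinear pricing with misspecified and arbitrary perception of the marginal price. arXiv:2104.10281.

Mussa, M., Rosen, S. (1978). Monopoly and product quality. *Journal of Economic Theory* 18, 301–317.

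Rees-Jones, A., Taubinsky, D. (2020). Measuring "schmeduling". *Review of Economic Studies* 87, 2399–2438.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Schilling, R., Song, R., Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter.

Sobel, J. (1984). Non-linear prices and price-taking behavior. *Journal of Economic Behavior and Organization* 5, 387–396.

Wilson, R. (1993). *Nonlinear Pricing*. Oxford University Press.

Wong, P. W. P. (2026). Monopoly pricing when consumers use a misspecified model. arXiv:2612.09213.
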